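\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\textit{Remark}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tQ}{\tilde Q}
\newcommand{\tth}{{\tilde\theta}}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\ty}{\tilde y}
\newcommand{\tg}{\tilde g}

\begin{document}
\title{The price of unknown budgets in the three-player General Lotto game with a regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the General Lotto game with a regulator (R-Lotto), a leader pays for a head start for one of two followers. Its Nash--Stackelberg equilibrium (NSE) intervention is computed from the followers' budgets. In this paper, both followers know the budgets and the regulator does not, but it can commit to any mechanism without transfers. We study its worst-case regret against the NSE payoff, in units of the difference between its two social weights. On one battlefield, for every continuous, strictly increasing and unbounded cost, there are mechanisms with a unique, truthful equilibrium whose regret exceeds an explicit constant $\kappa\in(0.109,0.113)$ by arbitrarily little. When the regulator favors the weaker follower, we prove a matching lower bound: no smaller constant is valid for all costs. In that case, the optimal regret is also positive for every individual cost. With two or more battlefields of unknown values and additive costs, the corresponding sharp constant is $1/4$.
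\end{abstract}

\section{Introduction}

The General Lotto game \cite{hart,kr} is a standard model of competitive resource allocation, in which each player randomizes its allocation subject to a budget that holds in expectation. Vu and Loiseau \cite{vu} studied the game with favoritism, where a player may hold a head start. Paarporn et al.\ \cite{reinf} let one of the players choose the head starts.

Recently, Jiao, Niu and Hong \cite{jiao} gave this choice to a third player. In their R-Lotto game, a regulator weighs the payoffs of two followers against the cost of intervening. They characterized the NSE for a general cost on one battlefield, and for an expected intervention budget on several battlefields.

These solutions take the followers' budgets as input. However, a Lotto budget is an expectation and cannot be read from a realized allocation. Competitors may also know each other far better than a regulator knows them. Earlier work on budget uncertainty in Lotto games \cite{uncert} concerns what one competitor knows about the other. We ask how much of the NSE payoff an uninformed regulator can secure by questioning the followers. Comparing their reports does not settle the matter. When the reports differ, the regulator does not know who lied, and in a constant-sum game any punishment of one follower rewards the other.

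This difficulty is familiar from two-agent implementation. The need for one outcome that deters both possible liars appears in Moore and Repullo \cite{mr} and Dutta and Sen \cite{ds}. Mylovanov and Zapechelnyuk \cite{mz} use lotteries to discipline two informed parties in arbitration. Kattwinkel et al.\ \cite{katt} exploit the zero-sum structure when the preferences of opposed agents do not depend on the state. Minimax regret has been used for regulation \cite{gs} and delegation \cite{he} with a single agent. To our knowledge, no regret bound was known for the R-Lotto game, where the state determines the followers' attitudes to random interventions.

The paper makes three contributions.
\begin{itemize}
\item On one battlefield, we show that the minimax regret is at most $\kappa$ for every cost allowed in \cite{jiao}. If the regulator favors the weaker follower, then $\kappa$ is the exact worst case over these costs, and none of them permits zero regret (Theorem~\ref{th1}).
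\item On two or more battlefields with additive costs and unknown values, we show that the minimax regret is at most $1/4$. This is again exact when the weaker follower is favored (Theorem~\ref{th2}).
\item For a regulator that favors the weaker follower, we show that both followers must be consulted to reach $\kappa$. The worst case over costs is at least $1/8$ if only one is consulted, and exactly $1/2$ if neither is (Theorem~\ref{th3}).
\end{itemize}

Section II sets up the game, and Section III states the regret bounds. Section IV draws practical consequences, and Section V concludes. The proofs are in the appendices.

\section{Game formulation}

Players A and B have budgets $a\ge b>0$. Both know the \emph{state} $\theta=(a,b)$. Player C, the regulator, knows only that $a\ge b>0$. As in \cite{jiao}, an intervention $c\in\mathbb R$ gives the regulator the payoff
\[
w_A\Pi_A+w_B\Pi_B-H(|c|),
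\]
where $w_A,w_B\ge0$ and $w_A+w_B=1$. If $w_A=w_B$, then $c=0$ is optimal in every state, so we assume $w_A\ne w_B$. A \emph{cost} always means a function that satisfies the following assumption of \cite{jiao}.

\begin{assumption}\label{as}
$H:\mathbb R_+\to\mathbb R_+$ is continuous, strictly increasing and unbounded, and $H(0)=0$.
\end{assumption}

The game has three stages.

\textit{1) Stage 1 (commitment):} Player C commits to a \emph{mechanism}. It consists of a message space for each follower and a measurable map from message pairs to \emph{lotteries}, that is, probability distributions over interventions.

\textit{2) Stage 2 (reporting):} The followers send messages simultaneously. The intervention is then drawn and announced. Protocols with several rounds are covered by treating a complete plan as a message.

\textit{3) Stage 3 (Lotto subgame with favoritism):} The followers choose independent allocations $X,Y\ge0$ with means $a$ and $b$. They receive $\Pi_A=\mathbb P(X\ge Y+c)$ and $\Pi_B=1-\Pi_A$. By \cite{vu,jiao}, the equilibrium payoff of Player A is
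\begin{equation}\label{P}
P_\theta(c)=
\begin{cases}
\frac{a}{b+c+\sqrt{b^2+2bc}},& c\ge c_0,\\[1mm]
1-\frac{b}{2(a-c)},&0\le c\le c_0,\\[1mm]
1-\frac{b}{a-c+\sqrt{a^2-2ac}},&c\le 0,
\end{cases}
\end{equation}
where $c_0=a-\frac{b+\sqrt{b^2+8ab}}{4}$. This function is continuous and strictly decreasing, with limits $1$ and $0$.

The follower with the larger weight is the \emph{beneficiary}, and the other is the \emph{opponent}. Let $z$ be the beneficiary's head start and $Q_\theta(z)$ its equilibrium payoff. Thus $Q_\theta(z)=1-P_\theta(z)$ if $w_A<w_B$, and $Q_\theta(z)=P_\theta(-z)$ if $w_A>w_B$. Put
\[
K(z)=\frac{H(|z|)}{|w_A-w_B|},\qquad J_\theta=Q_\theta-K .
\]
The regulator's payoff is then $\min\{w_A,w_B\}+|w_A-w_B|J_\theta$. The NSE of \cite{jiao} attains $J_\theta^*=\max_zJ_\theta(z)$, and every maximizer is nonnegative. We write $Q_\theta(\mu)$, $K(\mu)$ and $J_\theta(\mu)$ for integrals against a measure $\mu$.

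In state $\theta$, Stage 2 is a constant-sum game in which the beneficiary maximizes $Q_\theta$ and the opponent minimizes it.

\begin{definition}\label{def}
Consider a mechanism that has a possibly mixed Nash equilibrium (NE) in every state. Its \emph{regret} is
\[
\sup_\theta\ \inf_\mu\ \bigl[J_\theta^*-J_\theta(\mu)\bigr],
\]
where $\mu$ ranges over the NE lotteries in state $\theta$. The \emph{minimax regret} $R^*(H)$ is the infimum over all such mechanisms. A mechanism is \emph{uniquely truthful} if its messages are states and, in every state, the only NE is that both followers report that state.
\end{definition}

This definition lets the regulator select the equilibrium, which strengthens our lower bounds. Our upper bounds use uniquely truthful mechanisms and need no selection.

\section{Equilibrium Solutions}

We first reduce the design problem to pairs of states. We then find the worst pair, on one battlefield and on several.

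\subsection{The minimax regret of the R-Lotto game}

A lottery $\mu$ is \emph{$r$-good} for a payoff function $Q$ if
\[
Q(\mu)-K(\mu)\ge\max_z\,[Q(z)-K(z)]-r .
\]
A \emph{threat} is a nonnegative measure on interventions with total mass at most one. Its missing mass stands for the limit $z\to-\infty$, where the beneficiary receives zero.

An ordered pair of states $(\theta,\tth)$ is \emph{$r$-compatible} if there are an $r$-good lottery $\mu$ for $Q_\theta$, an $r$-good lottery $\tmu$ for $Q_\tth$, and a threat $\nu$ such that
\begin{equation}\label{comp}
Q_\theta(\nu)\le Q_\theta(\mu),\qquad Q_\tth(\nu)\ge Q_\tth(\tmu).
\end{equation}
The threat is meant for the case where the opponent reports $\theta$ and the beneficiary reports $\tth$. By \eqref{comp}, whichever of them lied gains nothing.

\begin{lemma}\label{pair}
Let $r\ge0$.
\begin{itemize}
\item[(i)] If $r>R^*(H)$, then every ordered pair of states is $r$-compatible.
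\item[(ii)] If every ordered pair is $r$-compatible, then for each $\eps>0$ some uniquely truthful mechanism has regret at most $r+\eps$.
\end{itemize}
\end{lemma}

Part (i) is the two-agent condition of \cite{mr,ds}. In part (ii), different pairs may call for different good lotteries in the same state. We reconcile them by an extension formula in the style of McShane \cite{mcshane}. We obtain uniqueness by letting each follower dictate a choice with small probability, a device from virtual implementation \cite{am}.

Part (i) gives the following test, which we use for lower bounds. The lemma and the test are proved in Appendix~\ref{appA}.

\begin{corollary}\label{test}
Let $Q$ and $\tQ$ be uniform limits of functions $Q_\theta$, and suppose that $\tQ\le\alpha+\beta Q$ with $\beta\ge0$. For all $r>R^*(H)$ and $\delta>0$, there are $r$-good lotteries $\mu$ for $Q$ and $\tmu$ for $\tQ$ with
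\[
\tQ(\tmu)\le\alpha+\beta Q(\mu)+\delta .
\]
\end{corollary}

When $w_A<w_B$ and $b\to0$, the function $Q_{(a,b)}$ converges to
\[
L_a(z)=\begin{cases}1-a/z,&z>a,\\0,&z\le a.\end{cases}
\]
The convergence is uniform, since these are distribution functions with a continuous limit.

For the upper bound we need two properties of \eqref{P}, proved in Appendix~\ref{appB}.

\begin{lemma}\label{shape}
Let $w_A<w_B$ and $Q=Q_\theta$.
\begin{itemize}
\item[(i)] The function $z(1-Q(z))$ is nondecreasing on $z\ge0$.
\item[(ii)] Let $0<z<z_1$ and $z_1\ge c_0$, and put $q=Q(z)$ and $y=Q(z_1)$. Then
\[
(1-y)(z_1-z)(q-Q(0))\le\tfrac98\,yz\,(y-q).
\]
\end{itemize}
\end{lemma}

For $u,\omega\in(0,1)$, let
\begin{equation}\label{pG}
p=1-\sqrt{\omega(1-u)},\qquad G=\frac{p^2\omega}{1-\omega},
\end{equation}
and define
\begin{equation}\label{kappa}
F(u,\omega)=\frac{u\,(u-p^2)}{(\sqrt u+\sqrt G)^2},\qquad
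\kappa=\sup_{0<u,\omega<1}F(u,\omega).
\end{equation}

\begin{theorem}\label{th1}
The constant in \eqref{kappa} satisfies $0.109<\kappa<0.113$, and the following hold on a single battlefield.
\begin{itemize}
\item[(i)] For all $w_A\ne w_B$, every cost $H$ and every $\eps>0$, some uniquely truthful mechanism has regret at most $\kappa+\eps$.
\item[(ii)] If $w_A<w_B$, then $\sup_HR^*(H)=\kappa$.
\item[(iii)] If $w_A<w_B$, then $R^*(H)>0$ for every cost $H$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appC}.
\end{IEEEproof}

The example behind part (ii) has two states, in both of which Player B is very poor. In the first, Player A is rich enough that helping B is not worth the cost. In the second, Player A is less rich and help is worthwhile. In the first state, B's chance of winning is tiny but is still multiplied by a head start, so B wants to claim the second state. Any threat that deters this claim tempts A to claim the first state when the second is true. The regulator must therefore waste help in one state or withhold it in the other.

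\begin{remark}
The costs in part (ii) are constructed for the purpose, and a particular cost may have smaller regret. Part (i) is an existence result that relies on commitment, since the threats may be expensive. They are not carried out in equilibrium. For $w_A>w_B$ we prove only the upper bound.
\end{remark}

\subsection{The minimax regret of the multi-battlefield R-Lotto game}

Following \cite{jiao}, let there be $M$ battlefields with values $v_m>0$, $\sum_mv_m=1$, and separate follower budgets $a_m\ge b_m>0$. The state $\theta$ now lists all values and budgets. For a vector of head starts $\mathbf z\in\mathbb R^M$, put
\[
Q_\theta(\mathbf z)=\sum_{m}v_mQ_{(a_m,b_m)}(z_m),\quad
K(\mathbf z)=\frac{\sum_mH(|z_m|)}{|w_A-w_B|}.
\]
Let $R_M^*(H)$ be the minimax regret. Lemma~\ref{pair} and Corollary~\ref{test} hold for $R_M^*(H)$ as well, and Appendix~\ref{appA} covers both settings.

An informed regulator can treat these battlefields one at a time. An uninformed regulator faces a harder problem, because it does not know how much each battlefield matters to the followers.

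\begin{theorem}\label{th2}
Let $M\ge2$ and $w_A\ne w_B$.
\begin{itemize}
\item[(i)] For every cost $H$ and every $\eps>0$, some uniquely truthful mechanism has regret at most $\frac14+\eps$.
\item[(ii)] If $w_A<w_B$, then $\sup_HR_M^*(H)=\frac14$.
\item[(iii)] If the regulator knows the values $v_m$, then part (i) holds with $\kappa$ in place of $\frac14$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appD}.
\end{IEEEproof}

\begin{remark}
The multi-battlefield model of \cite{jiao} replaces the cost by the constraint $\mathbb E\sum_m|C_m|\le\rho$. In that model ignorance is harmless. The regulator and the beneficiary have the same objective, so the regulator can let the beneficiary choose any feasible lottery. The regret in Theorems~\ref{th1} and~\ref{th2} thus arises from having to weigh the help against its cost.
\end{remark}

\section{Decision-making guidance for regulator}

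Throughout this section there is one battlefield and $w_A<w_B$.

\subsection{Whom to consult}

Let $R^0(H)$, $R^A(H)$ and $R^B(H)$ be the minimax regret when no follower, only Player A, or only Player B sends a message.

\begin{theorem}\label{th3}
On one battlefield with $w_A<w_B$,
\[
\sup_HR^0(H)=\tfrac12,\qquad
\sup_H\min\{R^A(H),R^B(H)\}\ge\tfrac18 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appE}.
\end{IEEEproof}

Since $\kappa<0.113$, consulting both followers removes more than three quarters of the worst-case regret of acting blindly. Offering a menu of interventions to the beneficiary alone cannot match this guarantee.

\subsection{A typical cost function}

The regret is not negligible for a linear cost. After rescaling resources we may take $K(z)=|z|$. Apply Corollary~\ref{test} to $Q=L_{0.3}$ and $\tQ=L_{0.2}$, which satisfy $\tQ\le\frac13+\frac23Q$.

Since $L_a(z)\le|z|/(4a)$, we have $K\ge1.2\,Q$ and $K\ge0.8\,\tQ$. The informed payoffs are $0$ and $1-2\sqrt{0.2}$. Hence $r$-good lotteries satisfy $Q(\mu)\le5r$ and $\tQ(\tmu)\ge5(1-2\sqrt{0.2}-r)$. Every $r>R^*(H)$ therefore obeys
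\[
5(1-2\sqrt{0.2}-r)\le\tfrac13+\tfrac{10}3r .
\]
This gives $R^*(H)>0.023$ for every linear cost. The two states lie on either side of $a=\frac14$, where an informed regulator abruptly stops helping a very poor follower. Independent evidence about budgets is therefore useful near this threshold.

\section{Conclusion}

We studied the R-Lotto game with a regulator that can commit to a mechanism but does not know the budgets. When it favors the weaker follower, its worst-case regret over all costs is exactly $\kappa$ on one battlefield. It is exactly $1/4$ on several battlefields with unknown values and additive costs. The same numbers are upper bounds when it favors the stronger follower. The sharp constants for that case, and the exact regret for particular costs, remain open.

\appendices

\section{The proof of Lemma~\ref{pair} and Corollary~\ref{test}}\label{appA}

We use only the following facts, which hold for every $M\ge1$.
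\begin{itemize}
\item Each $Q_\theta$ is continuous with values in $(0,1)$. It tends to $0$ or $1$ as all coordinates tend to $-\infty$ or $+\infty$.
\item The map $\theta\mapsto Q_\theta$ is continuous in the supremum norm, by pointwise convergence of distribution functions.
\item This map is injective. Indeed, $cP_\theta(c)\to a$ as $c\to\infty$, and $P_\theta(0)=1-\frac b{2a}$. For $M\ge2$, sending the other coordinates to $-\infty$ isolates $v_mQ_{(a_m,b_m)}$.
\item $K$ is continuous and nonnegative, $K(0)=0$, and $K$ tends to infinity at infinity.
\end{itemize}

\textit{Part (i).} Take a mechanism with regret below $r$. Choose equilibria in states $\theta$ and $\tth$ whose lotteries $\mu$ and $\tmu$ are $r$-good. Let $\nu$ be the lottery obtained when the opponent plays its strategy for $\theta$ and the beneficiary plays its strategy for $\tth$. This is a deviation by the beneficiary in state $\theta$, and a deviation by the opponent in state $\tth$. Hence \eqref{comp} holds.

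\textit{Corollary~\ref{test}.} Letting $z\to-\infty$ shows that $\alpha\ge0$. So $\tQ(\nu)\le\alpha+\beta Q(\nu)$ for every threat $\nu$. Choose states with $\|Q_\theta-Q\|_\infty\le\eta$ and $\|Q_\tth-\tQ\|_\infty\le\eta$, where $r-2\eta>R^*(H)$. Apply part (i) with $r-2\eta$. The resulting lotteries are $r$-good for $Q$ and $\tQ$, and
\[
\tQ(\tmu)\le\tQ(\nu)+2\eta\le\alpha+\beta Q(\mu)+2(1+\beta)\eta .
\]
Take $\eta$ small.

\textit{Part (ii).} We proceed in four steps.

\textit{Step 1: target payoffs.} Let $\underline q(\theta)$ and $\overline q(\theta)$ be the infimum and supremum of $Q_\theta(\mu)$ over $r$-good lotteries. Such lotteries have $K(\mu)\le1+r$, so they form a tight family. Hence $0<\underline q(\theta)\le\overline q(\theta)<1$.

Call $(\alpha,\beta)$ a \emph{bound from $\theta$ to $\tth$} if $\beta\ge0$ and $Q_\tth\le\alpha+\beta Q_\theta$. As above, this forces $\alpha\ge0$. Define
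\[
V(\tth)=\inf\,\{\alpha+\beta\,\overline q(\theta)\},
\]
where the infimum is over all states $\theta$ and all bounds from $\theta$ to $\tth$. The bound $(0,1)$ from a state to itself gives $V\le\overline q$. For any bound, \eqref{comp} gives
\[
\alpha+\beta\,\overline q(\theta)\ge\alpha+\beta Q_\theta(\nu)\ge Q_\tth(\nu)\ge\underline q(\tth),
\]
so $V\ge\underline q$. A composition of bounds is a bound. Therefore every bound from $\theta$ to $\tth$ satisfies
\begin{equation}\label{V}
V(\tth)\le\alpha+\beta V(\theta).
\end{equation}
Taking $\alpha=\|Q_\theta-Q_\tth\|_\infty$ and $\beta=1$ shows that $V$ is continuous.

\textit{Step 2: lotteries for agreement.} Fix $z$ with $Q_\theta(z)>\overline q(\theta)$, and $\gamma\in(0,1)$ with $\gamma(1+K(z))<\eps/2$. Take an $r$-good $\mu$ with $Q_\theta(\mu)$ close enough to $\overline q(\theta)$, and mix it with the point $z$, giving $z$ weight $\gamma$. The mixture has $Q_\theta>V(\theta)$ and $J_\theta>J_\theta^*-r-\eps/2$. Symmetrically, there is such a lottery with $Q_\theta<V(\theta)$.

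Let $\mathcal D$ be the countable set of finitely supported lotteries with rational atoms and weights. The inequalities are strict, so both lotteries can be taken in $\mathcal D$. Mixing them gives an $(r+\eps/2)$-good lottery $\mu_\theta$ with $Q_\theta(\mu_\theta)=V(\theta)$.

\textit{Step 3: lotteries for disagreement.} We claim that for all $\theta,\tth$ and $\delta>0$, some $\nu\in\mathcal D$ satisfies
\begin{equation}\label{nu}
Q_\theta(\nu)<V(\theta)+\delta,\qquad Q_\tth(\nu)>V(\tth)-\delta .
\end{equation}
Otherwise the convex hull of the points $(Q_\theta(z),Q_\tth(z))$ misses this open quadrant. By separation, there are $\lambda,\tilde\lambda\ge0$, not both zero, with
\[
\tilde\lambda Q_\tth-\lambda Q_\theta\le\tilde\lambda(V(\tth)-\delta)-\lambda(V(\theta)+\delta).
\]
Since $\inf Q_\theta=0$, we have $\tilde\lambda>0$, and we may take $\tilde\lambda=1$. The display is then a bound from $\theta$ to $\tth$. Now \eqref{V} gives $V(\tth)\le V(\tth)-(1+\lambda)\delta$, a contradiction.

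\textit{Step 4: strict incentives.} Enumerate all pairs of lotteries in $\mathcal D$. Give the pairs positive probabilities such that the expected sum $S$ of the two costs is finite. Let $\tau_\theta^+$ draw a pair and use the member with the larger $Q_\theta$. Let $\tau_\theta^-$ use the member with the smaller $Q_\theta$. Ties go to the first member.

If $\theta\ne\tth$, then $Q_\theta(z)\ne Q_\tth(z)$ at some rational $z$. A mixture of a very positive and a very negative intervention has, in both states, a payoff close to the midpoint of these two numbers. So the two states rank some pair in strictly opposite ways. It follows that
\[
\Delta^+=Q_\theta(\tau_\theta^+)-Q_\theta(\tau_\tth^+),\quad
\Delta^-=Q_\tth(\tau_\theta^-)-Q_\tth(\tau_\tth^-)
\]
are both positive.

Fix $\eta\in(0,1)$ with $\eta(1+S)\le\eps/2$. When the opponent reports $\theta$ and the beneficiary reports $\tth$, the mechanism acts as follows.
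\begin{itemize}
\item With probability $\eta/2$ each, it uses $\tau_\theta^-$ or $\tau_\tth^+$.
\item With probability $1-\eta$, it uses $\mu_\theta$ if $\theta=\tth$. Otherwise it uses a lottery satisfying \eqref{nu} with $\delta=\frac\eta2\min\{\Delta^+,\Delta^-\}$.
\end{itemize}
Always choosing the first suitable members of $\mathcal D$ makes the mechanism measurable.

Against a truthful report, a liar gains less than $\delta$ from the second item and loses at least $\delta$ from the first. So truthful reporting is a strict NE. In a constant-sum game, every NE strategy is a best response to every NE strategy of the other player. Hence this NE is unique. Its regret is at most $r+\eps/2+\eta(1+S)\le r+\eps$.

\section{The proof of Lemma~\ref{shape}}\label{appB}

Scale resources so that $a=1$, and put $n^2=Q(0)=b/2$. Inverting \eqref{P} shows that the head start $z\ge0$ with $Q(z)=q$ is
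\begin{equation}\label{inv}
z=\begin{cases}1-n^2/q,& q\le n\sqrt{1-q},\\[1mm]
\dfrac{1-2n\sqrt{1-q}}{1-q},&q\ge n\sqrt{1-q}.\end{cases}
\end{equation}
The two cases correspond to $z\le c_0$ and $z\ge c_0$.

\textit{Part (i).} In the first case, the derivative of $z(1-q)$ in $q$ is $n^2/q^2-1\ge0$. In the second, $z(1-q)=1-2n\sqrt{1-q}$ is increasing in $q$.

\textit{Part (ii).} Put $s=\sqrt{1-q}$ and $t=\sqrt{1-y}<s$.

First let $z\le c_0$. Then $z=(q-n^2)/q$, and \eqref{inv} gives
\[
q(1-y)(z_1-z)=q(y-q)+(q-nt)^2 .
\]
It suffices to show $|q-nt|\le y-q$, since the right side is then at most $y(y-q)$. From $z_1\ge c_0$ we get $nt\le y$, so $nt-q\le y-q$. From $n^2\le q\le ns$ we get $n\le s$, so
\[
q-nt\le n(s-t)=\frac{n(y-q)}{s+t}\le y-q .
\]

Now let $z\ge c_0$, and put $k=ns$. Then $k<\frac12$ and
\[
z=\frac{1-2k}{s^2},\qquad z_1-z=\frac{(s-t)(s+t-2kt)}{s^2t^2}.
\]
The claim becomes
\[
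\Bigl(1-\frac{2kt}{s+t}\Bigr)(1-s^2-n^2)\le\tfrac98(1-2k)(1-t^2).
\]
The left side is convex in $t$ and the right side is concave, so it suffices to check $t=0$ and $t=s$. At $t=0$, use $s^2+n^2\ge2k$. At $t=s$, the inequality $s^2(1-s^2)\le\frac14$ gives $n^2\ge4k^2(1-s^2)$. The left side is therefore at most
\[
(1-k)(1+2k)(1-2k)(1-s^2),
\]
and $(1-k)(1+2k)\le\frac98$.

\section{The proof of Theorem~\ref{th1}}\label{appC}

\subsection{The size of $\kappa$ and an auxiliary inequality}

At $(u,\omega)=(\frac57,\frac{14}{25})$ we have $p=\frac35$ and $F=0.1092\ldots$, so $\kappa>0.109$.

For the upper estimate, we may assume $u>p^2$. Write $m=p(1-p)$ and $u-p^2=\tau m$. Then \eqref{pG} gives $G=m/(2-\tau)$, so $0<\tau<2$. Using $(\sqrt u+\sqrt G)^2\ge4\sqrt{uG}$, we get
\begin{align*}
16F^2&\le\tau^2(2-\tau)\,p^3(1-p)+\tau^3(2-\tau)\,p^2(1-p)^2\\
&\le\tfrac{32}{27}\,p^3(1-p)+\tfrac{27}{16}\,p^2(1-p)^2 .
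\end{align*}
The last polynomial has one critical point in $(0,1)$, at $p=0.638\ldots$, where it is below $0.202$. Hence $\kappa<0.113$.

\begin{lemma}\label{aux}
For $r\ge0.109$, $f>0$ and $0<y\le1$,
\[
E:=\Bigl(f+r+2\sqrt{\tfrac{ry(f+r)}{f}}\Bigr)\Bigl(1+\tfrac{8f(1-y)}{9y^2}\Bigr)\ge1 .
\]
\end{lemma}
\begin{IEEEproof}
Since $E$ increases with $r$, take $r=0.109$.

If $f\ge\frac13$, the first factor is at least $\frac{11}{27}+\frac{16}{27}\sqrt y\ge y^{8/27}$. The second is at least $\frac{19}{27}+\frac{8}{27y}\ge y^{-8/27}$. So $E\ge1$.

Let $f\le\frac13$. Since $\frac{1-y}{y^2}\ge\frac2{3y^2}-\frac34$, the second factor is at least $\frac{16f}{27y^2}+(1-\frac{2f}3)$. Apply $(X+Y)^5\ge5^54^{-4}XY^4$ to each factor, with $X=f+r$ and $X=\frac{16f}{27y^2}$ respectively. The powers of $y$ cancel, and
\[
E^5\ge\frac{5^{10}r^2}{6912}\,\chi\ge16.78\,\chi,\qquad
\chi=\frac{(f+r)^3(1-\frac{2f}3)^4}{f}.
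\]
It remains to show $\chi\ge0.06$. For $f\le0.1$, we have $\chi\ge\frac{27}4r^2(\frac{14}{15})^4>0.06$. For $0.1\le f\le\frac13$,
\[
(f\chi)^{1/3}\ge(f+r)\bigl(1-\tfrac{8f}9\bigr)\ge0.392\,\tfrac{1+4f}3\ge0.392f^{1/3}.
\]
The first step is Bernoulli's inequality, and the last is the arithmetic--geometric mean inequality. The middle step compares a concave function with a linear one. It holds at both endpoints, where $0.190>0.183$ and $0.311>0.305$. Finally, $0.392^3>0.06$.
\end{IEEEproof}

\subsection{Part (i)}

Let $r=\kappa$. By Lemma~\ref{pair}, it suffices to show that every pair $(\theta,\tth)$ is $r$-compatible. Write $Q=Q_\theta$ and $\tQ=Q_\tth$. Let $z_0\ge0$ and $z_1\ge0$ be NSE interventions in $\theta$ and $\tth$, and let $\delta_z$ denote the point mass at $z$.

If $z_1\le z_0$, take $\mu=\nu=\delta_{z_0}$ and $\tmu=\delta_{z_1}$. So assume $z_0<z_1$, and put
\begin{gather*}
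x=Q(z_0),\quad y=Q(z_1),\quad\ty=\tQ(z_1),\quad g=y-x,\\
\tg=\ty-\tQ(z_0),\qquad h=K(z_1)-K(z_0).
\end{gather*}
Optimality gives $g\le h\le\tg$. Using $z_1$ in state $\theta$ loses $h-g$, and using $z_0$ in state $\tth$ loses $\tg-h$.

A lottery that is $r$-good in both states can serve as $\mu$, $\tmu$ and $\nu$. We may therefore assume $h-g>r$ and $\tg-h>r$. Let $\mu$ and $\tmu$ be supported on $\{z_0,z_1\}$, with
\[
\mu(\{z_1\})=\pi:=\frac r{h-g},\qquad\tmu(\{z_0\})=\frac r{\tg-h}.
\]
They are $r$-good for $Q$ and $\tQ$ respectively. Put
\[
q=Q(\mu)=x+\pi g,\qquad\sigma=\frac r{\ty-h}.
\]
Since $\tg\le\ty$, we have $\tQ(\tmu)=\ty-\frac{r\tg}{\tg-h}\le(1-\sigma)\ty$. So it suffices to find a threat with
\begin{equation}\label{goal}
Q(\nu)\le q,\qquad\tQ(\nu)\ge(1-\sigma)\ty .
\end{equation}
When $w_A<w_B$, Lemma~\ref{shape}(i) gives
\begin{equation}\label{low}
\tQ(\zeta z_1)\ge1-\frac{1-\ty}\zeta,\qquad0<\zeta\le1 .
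\end{equation}
Below, $a$ and $c_0$ refer to the state $\theta$.

\textit{Case 1: $w_A<w_B$ and $z_1\le c_0$.} Put $\omega=z_1/a\in(0,1)$ and $\pi_0=r/h\le\pi$. Then $Q(\zeta z_1)=Q(0)/(1-\zeta\omega)$ for $\zeta\in[0,1]$. Moreover,
\[
q\ge(1-\pi_0)Q(0)+\pi_0y=N(\omega)Q(0),
\]
where $N(\omega)=1+\frac{\pi_0\omega}{1-\omega}$. Define
\begin{gather*}
\zeta_1(\omega)=\frac{\pi_0}{1-\omega+\pi_0\omega},\qquad\zeta_2(\omega)=\sqrt{\frac{1-\ty}\omega},\\
W(\omega,\zeta)=N(\omega)(1-\zeta\omega)\Bigl(1-\frac{1-\ty}\zeta\Bigr).
\end{gather*}
For $\zeta\in[\zeta_1(\omega),1]$, the measure $\nu=N(\omega)(1-\zeta\omega)\,\delta_{\zeta z_1}$ has mass at most one, with equality at $\zeta_1(\omega)$. It satisfies $Q(\nu)\le q$, and $\tQ(\nu)\ge W(\omega,\zeta)$ by \eqref{low}.

For any $\omega'\in(0,1)$, let $p$ and $G$ be given by \eqref{pG} at $(\ty,\omega')$. Then $W(\omega',\zeta_2(\omega'))=p^2+\pi_0G$. The Cauchy--Schwarz inequality and $r\ge F(\ty,\omega')$ give
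\begin{align}
&W(\omega',\zeta_2(\omega'))-(1-\sigma)\ty\notag\\
&\quad=p^2-\ty+r\Bigl(\frac Gh+\frac\ty{\ty-h}\Bigr)\notag\\
&\quad\ge p^2-\ty+\frac{r(\sqrt G+\sqrt\ty)^2}\ty\ge0 .\label{key}
\end{align}
There are three possibilities.
\begin{itemize}
\item If $\zeta_2(\omega)\in[\zeta_1(\omega),1]$, use $\zeta=\zeta_2(\omega)$ and $\omega'=\omega$.
\item If $\zeta_2(\omega)>1$, use $\zeta=1$ and $\omega'=1-\ty>\omega$. Then $\zeta_2(\omega')=1$, and $W(\omega,1)=(1-\omega+\pi_0\omega)\ty$ decreases with $\omega$.
\item If $\zeta_2(\omega)<\zeta_1(\omega)$, use $\zeta=\zeta_1(\omega)$. Since $\zeta_2$ is unbounded near $0$, some $\omega'<\omega$ has $\zeta_2(\omega')=\zeta_1(\omega')$. The function $W(\omega,\zeta_1(\omega))=1-(1-\ty)/\zeta_1(\omega)$ increases with $\omega$.
\end{itemize}
In each case $W(\omega,\zeta)\ge W(\omega',\zeta_2(\omega'))$, so \eqref{key} yields \eqref{goal}.

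\textit{Case 2: $w_A<w_B$ and $z_1>c_0$.} Let $z\in(z_0,z_1)$ satisfy $Q(z)=q$. Put $d=y-q$ and $f=q-x$. The threats $\frac qy\delta_{z_1}$ and $\delta_z$ both give $Q(\nu)=q$. Suppose that both violate the second inequality of \eqref{goal}. Using \eqref{low} for $\delta_z$, we obtain
\begin{equation}\label{fail}
\sigma y<d,\qquad\ty\Bigl(1+\frac{\sigma z}{z_1-z}\Bigr)<1 .
\end{equation}
Put $d_1=\sigma y<d$ and $f_1=fd_1/d<f$. Since $\pi=f/(d+f)$,
\[
h=g+\frac r\pi=d+f+r+\frac{rd}f\ge d_1+f_1+r+\frac{rd_1}{f_1}.
\]
The arithmetic--geometric mean inequality now gives
\[
\ty=h+\frac{ry}{d_1}\ge f_1+r+2\sqrt{\frac{ry(f_1+r)}{f_1}} .
\]
Also, Lemma~\ref{shape}(ii) and $q-Q(0)\ge f$ give
\[
\frac{\sigma z}{z_1-z}\ge\frac{8\sigma f(1-y)}{9yd}=\frac{8f_1(1-y)}{9y^2}.
\]
By Lemma~\ref{aux}, the product in \eqref{fail} is at least one, a contradiction.

\textit{Case 3: $w_A>w_B$.} Here $Q,\tQ\ge\frac12$ on $z\ge0$, so $y\ge\frac12$ and $\tg<\frac12$. If $\frac r{h-g}+\frac r{\tg-h}\ge1$, then $\mu$ is $r$-good in both states. Otherwise $\tg-g>4r$, so $g<0.064$. Moreover $\pi>2r>0.218$. The threat $\nu=\frac qy\delta_{z_1}$ has $Q(\nu)=q$ and
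\[
\ty-\tQ(\nu)=\frac{\ty(1-\pi)g}y<2(0.782)(0.064)<r\le\sigma\ty .
\]
Thus \eqref{goal} holds, and part (i) is proved.

\subsection{Part (ii)}

Fix $u,\omega\in(0,1)$, with $p$ and $G$ as in \eqref{pG}. Put
\[
\tilde a=\omega(1-u),\qquad\tQ=L_{\tilde a},\qquad Q=Q_{(1,\eps)} .
\]
Then $\tQ(\omega)=u$. The threshold $c_0$ of the state $(1,\eps)$ tends to $1$ as $\eps\to0$. Take $\eps$ so small that $c_0>\omega$ and $1-c_0\le p^2$.

Let $\beta=2p^2/\eps$. On $[0,c_0]$ we have $\beta Q(z)=p^2/(1-z)$, and
\[
(1-\tilde a/z)(1-z)\le(1-\sqrt{\tilde a})^2=p^2\qquad(z>0).
\]
For $z\ge c_0$ we have $\beta Q(z)\ge1$. Therefore $\tQ\le\beta Q$ on $\mathbb R$.

Put $g=Q(\omega)-Q(0)$ and $h=\frac{u\sqrt G}{\sqrt u+\sqrt G}$. Then $\beta Q(0)=p^2$ and $\beta g=G$, and $g<h<u$ for small $\eps$. Choose the cost for which
\[
K(z)=h\max\Bigl\{\frac{Q(|z|)-Q(0)}g,\ \frac{\tQ(|z|)}u,\ \frac{|z|}\omega\Bigr\}.
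\]
It satisfies Assumption~\ref{as}, and $K(\omega)=h$.

Let $r>R^*(H)$, and let $\mu$ and $\tmu$ be $r$-good for $Q$ and $\tQ$. Comparing $\mu$ with $z=0$ and using $K\ge\frac hg(Q-Q(0))$ gives
\[
Q(\mu)\le Q(0)+\frac{rg}{h-g}.
\]
Comparing $\tmu$ with $z=\omega$ and using $K\ge\frac hu\tQ$ gives
\[
\tQ(\tmu)\ge u-\frac{ru}{u-h}.
\]
By Corollary~\ref{test},
\[
u-p^2\le r\Bigl(\frac u{u-h}+\frac G{h-g}\Bigr).
\]
As $\eps\to0$, we have $g\to0$, and the bracket tends to $(\sqrt u+\sqrt G)^2/u$. Hence $\sup_HR^*(H)\ge F(u,\omega)$. Together with part (i), this proves part (ii).

\subsection{Part (iii)}

The function $j(a)=\max_z[L_a(z)-K(z)]$ is continuous and nonincreasing. It is positive for small $a$, and zero when $K(a)\ge1$. Let $a_0>0$ be its first zero, and take $\tilde a<a_0<a$.

The only maximizer of $L_a-K$ is $z=0$, because $L_a<L_{a_0}\le K$ wherever $L_a>0$. Every maximizer $z$ of $L_{\tilde a}-K$ has $L_{\tilde a}(z)>K(z)$. Hence it has $z>\tilde a$ and $L_{\tilde a}(z)>K(\tilde a)$.

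Suppose that $R^*(H)=0$. Apply Corollary~\ref{test} to
\[
L_{\tilde a}\le1-\tilde a/a+(\tilde a/a)L_a ,
\]
with $r,\delta\to0$. The lotteries have bounded expected cost, so a subsequence converges weakly. The limits are $0$-good, since $\mu\mapsto K(\mu)$ is lower semicontinuous. They are therefore supported on maximizers, which gives $K(\tilde a)\le1-\tilde a/a$. This is false when $\tilde a$ and $a$ are close enough to $a_0$.

\section{The proof of Theorem~\ref{th2}}\label{appD}

\textit{Part (i).} Let $\mathbf z_0$ and $\mathbf z_1$ be optimal in $\theta$ and $\tth$, and define $g\le h\le\tg<1$ as in Appendix~\ref{appC}. If $g\le0$, take $\mu=\delta_{\mathbf z_0}$ and $\tmu=\nu=\delta_{\mathbf z_1}$. If $g=\tg$, then $\mathbf z_0$ is optimal in both states. Otherwise, put weight $\frac{\tg-h}{\tg-g}$ on $\mathbf z_1$ and the rest on $\mathbf z_0$. In each state this lottery loses
\[
\frac{(\tg-h)(h-g)}{\tg-g}\le\frac{\tg-g}4\le\frac14 .
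\]
So every pair is $\frac14$-compatible, and Lemma~\ref{pair} applies.

\textit{Part (ii).} Let $0<\eps<\frac12$ and $\Lambda=1/(2\eps^2)$. Put
\begin{align*}
Q(\mathbf z)&=\eps L_1(z_1)+(1-\eps)L_\Lambda(z_2),\qquad\tQ(\mathbf z)=L_1(z_1),\\
K(\mathbf z)&=\textstyle\sum_m\max\{L_1(|z_m|)/2,\ \eps|z_m|\}.
\end{align*}
The cost satisfies Assumption~\ref{as}, and $Q$ and $\tQ$ are uniform limits of payoff functions. Moreover,
\[
\tQ\le Q/\eps,\qquad K\ge Q/(2\eps),\qquad K\ge\tQ/2 .
\]
An $r$-good lottery for $Q$ therefore has $Q(\mu)/\eps\le2r/(1-2\eps)$. The vector $(\frac1{2\eps},0,\ldots,0)$ gives $\tQ-K=\frac12-2\eps$. So an $r$-good lottery for $\tQ$ has $\tQ(\tmu)\ge1-4\eps-2r$. By Corollary~\ref{test}, every $r>R_M^*(H)$ satisfies
\[
1-4\eps-2r\le\frac{2r}{1-2\eps}.
\]
Letting $\eps\to0$ gives $\sup_HR_M^*(H)\ge\frac14$.

\textit{Part (iii).} On battlefield $m$, run the mechanism of Theorem~\ref{th1}(i) for the cost $H/v_m$. Payoffs add across battlefields, so truthful reporting is a strict NE and hence the only NE. The regret is at most $\sum_mv_m(\kappa+\eps)=\kappa+\eps$.

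\section{The proof of Theorem~\ref{th3}}\label{appE}

\textit{No messages.} Draw $Z\ge0$ so that $K(Z)$ is uniform on $[0,1]$. The expected cost is $\frac12$. An NSE intervention $z$ has $K(z)\le1$, and
\[
\mathbb E\,Q_\theta(Z)\ge Q_\theta(z)(1-K(z))\ge J_\theta^* .
\]
Hence $R^0(H)\le\frac12$.

Conversely, let $K(z)=\eps\ln(1+|z|)$ with $0<\eps<1$. Draw $a$ so that $K(a)$ is uniform on $[0,1]$. For every fixed $z$,
\[
\mathbb E\,L_a(z)\le\mathbb P(a<|z|)\le K(z).
\]
So any fixed lottery has average payoff at most zero. The informed choice $z=a/\eps$ has average payoff at least $\frac12-\eps-\eps\ln\frac1\eps$. Since each $L_a$ is a uniform limit of payoff functions, $\sup_HR^0(H)\ge\frac12$.

\textit{One sender.} Let $Q=Q_{(1,1)}$ and $\tQ=Q_{(1,\eps)}$. Then $\tQ\le Q$, because a larger budget cannot lower Player B's value. Take
\[
K(z)=\tfrac34\min\{1,|z|/\eps\}+\eps|z| .
\]
The informed payoffs are at least $\frac12$ and $\frac14-2\sqrt\eps$, by the choices $z=0$ and $z=\eps^{-1/2}$.

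Let $\mu$ and $\tmu$ be NE lotteries in the two states. Put $T=(2Q-1)/4$ if Player B is the sender, and $T=\tQ/4$ if Player A is. Then $T(\mu)\ge T(\tmu)$. This follows from B's optimality in the first state, or from A's optimality in the second.

Uniformly in $z$, we have
\[
\tfrac12-Q+K\ge T-O(\eps),\qquad K-\tQ\ge-T-O(\eps).
\]
For $|z|<\eps$, these hold because $Q-\frac12$ and $\tQ$ are $O(\eps)$. For $|z|\ge\eps$, they follow from $K\ge\frac34$ and $\tQ\le Q\le1$. Integrate the first inequality against $\mu$ and the second against $\tmu$. The regrets in the two states then sum to at least
\[
\tfrac14+T(\mu)-T(\tmu)-O(\sqrt\eps)\ge\tfrac14-O(\sqrt\eps).
\]
One of them is at least $\frac18-O(\sqrt\eps)$, and letting $\eps\to0$ proves the claim.

\begin{thebibliography}{99}
\bibitem{hart} S. Hart, ``Discrete Colonel Blotto and General Lotto games,'' \emph{International Journal of Game Theory}, vol.~36, 2008.
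\bibitem{kr} D. Kovenock and B. Roberson, ``Generalizations of the General Lotto and Colonel Blotto games,'' \emph{Economic Theory}, vol.~71, 2021.
\bibitem{vu} D. Q. Vu and P. Loiseau, ``Colonel Blotto games with favoritism: Competitions with pre-allocations and asymmetric effectiveness,'' in \emph{Proc. ACM Conference on Economics and Computation}, 2021.
\bibitem{reinf} K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, ``Reinforcement strategies in General Lotto games,'' arXiv:2308.14299.
\bibitem{jiao} Y. Jiao, D. Niu, and Y. Hong, ``Equilibrium analysis of three-player General Lotto game with leader-follower framework,'' arXiv:2607.17062, 2026.
\bibitem{uncert} K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, ``A General Lotto game with asymmetric budget uncertainty,'' arXiv:2106.12133.
\bibitem{mr} J. Moore and R. Repullo, ``Nash implementation: A full characterization,'' \emph{Econometrica}, vol.~58, 1990.
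\bibitem{ds} B. Dutta and A. Sen, ``A necessary and sufficient condition for two-person Nash implementation,'' \emph{Review of Economic Studies}, vol.~58, 1991.
\bibitem{mz} T. Mylovanov and A. Zapechelnyuk, ``Optimal arbitration,'' \emph{International Economic Review}, vol.~54, 2013.
\bibitem{katt} D. Kattwinkel, A. Niemeyer, J. Preusser, and A. Winter, ``Eliciting information from opposing factions,'' arXiv:2205.10910, version of December 2026.
\bibitem{gs} Y. Guo and E. Shmaya, ``Robust monopoly regulation,'' \emph{American Economic Review}, vol.~115, 2025.
\bibitem{he} W. He, F. Li, J. Li, T. McGovern, J. B. Napp, H. Ye, and W. Zheng, ``Delegation without priors,'' arXiv:2609.35156, 2026.
\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, vol.~40, 1934.
\bibitem{am} D. Abreu and H. Matsushima, ``Virtual implementation in iteratively undominated strategies: Complete information,'' \emph{Econometrica}, vol.~60, 1992.
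\end{thebibliography}

\end{document}
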